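# Sharp Gap-Dependent Regret for Hybrid Combinatorial Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid combinatorial bandits with probabilistically triggered arms, the learner starts with possibly biased offline samples of the base arms. The known gap-dependent guarantee charges each arm separately, subtracts a square-root saving, and discards data whose discrepancy exceeds $\Delta/(2BK)$. Here $\Delta$ is the gap, $B$ the smoothness constant and $K$ the number of arms an action can trigger. We determine how far these features can be improved.

For unbiased data, and for biased data with uniform parameters, we find the optimal worst-case coefficient of $\log T$, with exact constants as $\Delta/(BK)\to0$. The saving is linear in the sample size, and it is $K$ times larger when different arms are sampled independently offline. When covered and uncovered arms coexist, they interact. Abundant data with discrepancy $w\Delta/(BK)$ adds no cost for $w\le1/2$. For $1/2<w<1$, it can multiply the cost of the *uncovered* arms by $1/(4w(1-w))$, and this factor is sharp. No sum of per-arm terms is tight within a factor smaller than $K$. For large systems with independent offline samples, an explicit convex program handles arbitrary mixtures within a factor $4$.

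## 1 Introduction

Combinatorial bandits with probabilistically triggered arms (CMAB-T) model problems such as ranking and influence maximization, where one action reveals a random set of base arms [2, 16]. Zhou, Zhang, Chen and Kong [17] added offline data to this model. With $N_i$ offline samples of arm $i$ and discrepancy $\omega_i$, the leading term of their regret bound is

$$
\sum_i\left[\frac{64\sqrt2\,B^2K\log(4mT^3)}{\Delta^i_{\min}}-8B\sqrt{2N_i\log(4mT^3)}\Big(1-\frac{2BK\omega_i}{\Delta^i_{\min}}\Big)_+\right]_+ . \tag{1}
$$

The lower bound in Appendix E of [17] does not settle whether (1) is tight. In that construction, the action gap is $B/K$ times the gap between arm means, but the last step substitutes the reverse relation. After correction, its leading term is of order $B^2\log T/(K\Delta^i_{\min})$ per arm, a factor $K^2$ below (1).

The difficulty is that an action is excluded by evidence about many arms together. Actions overlap, online outcomes may be arbitrarily correlated, and the bias of one arm uses up part of the gap available to the others. We therefore ask:

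*(1) How much regret does an offline sample save in the worst case?*

*(2) Is the threshold $\Delta/(2BK)$ intrinsic, and can the value of offline data be assessed arm by arm?*

Our contributions are as follows.

**Problem Formulation.** We study the best coefficient of $\log T$ that can be guaranteed from the gaps, sample sizes and discrepancies. A parameter $\rho\in\{1,\dots,K\}$ describes dependence between the offline samples of different arms. Independent samples have $\rho=1$, and $\rho=K$ imposes no assumption.

**Algorithm Design.** We assign each arm a regret budget, convert the budgets into a sampling plan, and test online and offline evidence jointly. The algorithm is not told the gaps or discrepancies.

**Theoretical Analysis.** We prove matching upper and lower bounds. The table summarizes them for $N=n\log T$, large $T$ and small $\Delta/(BK)$. Costs are per arm and per unit of $\log T$.

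| Quantity | Bound (1) | Optimal |
|---|---|---|
| Cost without data | $192\sqrt2B^2K/\Delta$ | $B^2K/(2\Delta)$ |
| Saving from unbiased data | $8B\sqrt{6n}$ | $n\Delta/\rho$ |
| Unbiased rate $n$ that removes $\log T$ | $192B^2K^2/\Delta^2$ | $\rho B^2K/(2\Delta^2)$ |
| Usable discrepancy, all arms alike | $\Delta/(2BK)$ | $\Delta/(BK)$ |
| Cost-free discrepancy beside uncovered arms | $\Delta/(2BK)$ | $\Delta/(2BK)$ for large $K$ |

The last two rows differ, which rules out a tight per-arm bound. They also show that the factor $2$ in (1), introduced there by an amortization argument, marks a real transition.

## 2 Related Work

**Online Bandits.** Kveton et al. [10] established the order $mK\log T/\Delta$ for linear semi-bandits. Their lower bound uses disjoint paths of identical arms, and our hard instances extend that construction. Wang and Chen [16] obtained the same order for CMAB-T by reverse amortization. Our budgets optimize a free slope in a version of that idea. Merlis and Mannor [13] proved lower bounds for nonlinear rewards.

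Independence between online outcomes is known to remove most of the factor $K$ [3, 5]. We exploit the same effect on the offline side only. Instance-optimal coefficients are given implicitly by the Graves–Lai program [8, 4], whereas we compute explicit worst-case coefficients. Our sequence of estimation, planned sampling, testing and fallback follows [11, 6].

**Offline Bandits.** Liu et al. [12] study CMAB-T from logged data alone, under coverage conditions and without online exploration.

**Hybrid Bandits.** Shivaswamy and Joachims [15] treat unbiased histories. Cheung and Lyu [1] introduced valid bias bounds and the discrepancy $\omega_i$, and proved matching linear savings for classical bandits. We use their device of shifting an offline mean only as far as the bias bound requires. For linear combinatorial rewards, their extended version gives a gap-dependent upper bound with a similar saving, together with tight gap-independent bounds. Zhou et al. [17] cover CMAB-T, and later work covers linear bandits [18]. To our knowledge, the sharp combinatorial coefficient, its dependence on $\rho$, and the interaction between arms are new.

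## 3 Problem Setup

We use the model of [17] with a finite action set $\mathcal S$ and ordinary regret, that is, $\alpha=\beta=1$. There are $m$ base arms. Round $t$ proceeds as follows.

1. The learner chooses $S_t\in\mathcal S$.
2. An independent vector $X^{(t)}\in[0,1]^m$ with mean $\mu$ is drawn. Its coordinates may be dependent.
3. The outcomes in a random set $\tau_t$ are observed. The law of $\tau_t$ depends on $S_t$ and $X^{(t)}$, and under every action $\mathbb E[X_i\mid i\in\tau]=\mu_i$.
4. The learner earns a reward with mean $r_{S_t}(\mu)$, where each $r_S$ is a known function on $[0,1]^m$.

Let $p_i^S$ be the probability that $S$ triggers $i$. For each action, at most $K$ of these probabilities are positive. Define

$$
\Delta_S=\max_{S'}r_{S'}(\mu)-r_S(\mu),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{S_t}.
$$

Let $\Delta^i_{\min}$ be the smallest positive gap of an action that can trigger $i$, or $\infty$ if there is none.

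**Condition 1 (Monotonicity).** Each $r_S$ is nondecreasing in every coordinate.

**Condition 2 (TPM smoothness).** For all $S$ and $x\in[0,1]^m$, we have $|r_S(x)-r_S(\mu)|\le B\sum_ip_i^S|x_i-\mu_i|$.

Applying both conditions to the coordinatewise maximum of $x$ and $\mu$ gives

$$
r_S(x)\le r_S(\mu)+B\sum_ip_i^S(x_i-\mu_i)_+. \tag{2}
$$

**Offline data.** Arm $i$ has $N_i$ i.i.d. samples in $[0,1]$ with mean $\mu_i^{\rm off}$, independent of the online randomness. The learner knows bounds $V_i\ge|\mu_i^{\rm off}-\mu_i|$. The discrepancy is $\omega_i=V_i+\mu_i^{\rm off}-\mu_i$. We set $N_i=\lceil n_i\log T\rceil$, which is the scale on which data changes the leading term of (1).

**Definition 1 (Offline dependence).** The data is *$\rho$-dependent* if the arms split into blocks whose datasets are mutually independent, and no action can trigger more than $\rho$ arms of one block.

The learner knows $B,K,\rho$ and $T$, but need not know the blocks. An algorithm is *consistent* for a problem if, in every environment allowed by these assumptions, its regret is $o(T^a)$ for every $a>0$.

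**Definition 2 (Worst-case coefficient).** A *profile* is a list $P=(\Delta_i,n_i,\omega_i)_{i\le m}$ with $\Delta_i>0$, $n_i\ge0$ and $\omega_i\in[0,1]$. It is *uniform* if all triples coincide. An instance *fits* $P$ if it has these rates and discrepancies, and $\Delta^i_{\min}\ge\Delta_i$ for all $i$. For given $B,K,\rho$, define

$$
\mathsf W(P)=\sup_{\text{instances fitting }P}\ \inf_{\text{consistent algorithms}}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}.
$$

## 4 The Budget-and-Test Algorithm

For a triple $(\Delta,n,\omega)$, we use the normalized quantities

$$
d=\frac{\Delta}{BK},\qquad w=\frac{\omega}{d},\qquad \nu=\frac{2n\Delta^2}{\rho B^2K}.
$$

For a *slope* $\lambda>1$, define

$$
h_\lambda(\nu,w)=\sup_{u>0}\frac{1+\lambda(u-1)-\nu(u-w)_+^2}{u^2},\qquad
g_\lambda(\Delta,n,\omega)=\frac{B^2K}{2\Delta}\,[h_\lambda(\nu,w)]_+ . \tag{3}
$$

Lemma 1 gives a closed form. Throughout, empty maxima and empty averages are zero.

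**Algorithm 1 (Budget-and-Test).** Set $L=\log T$ and $\epsilon=L^{-1/8}$. Let $\hat\mu_i^{\rm off}$ be the offline averages.

1. **Pilot.** Play every action $\lceil L^{3/4}\rceil$ times. Record the triggering frequencies $\tilde p_i^S$, the empirical means $\tilde\mu_i$, and the gaps $\tilde\Delta_S$ under $\tilde\mu$. Put
$$\tilde\omega_i=(V_i+\hat\mu_i^{\rm off}-\tilde\mu_i)_+,\qquad \mathcal A=\{S:\tilde\Delta_S>\epsilon\}.$$
2. **Budgets.** For slopes $\lambda_S\ge2$, let
$$M_i=L\max_{S\in\mathcal A:\ \tilde p_i^S>0}g_{\lambda_S}(\tilde\Delta_S,N_i/L,\tilde\omega_i).$$
Choose the slopes so that $\sum_iM_i$ is within $1$ of its infimum.
3. **Sampling.** Choose $\eta\in[0,\infty)^{\mathcal A}$ to maximize
$$\sum_{i:M_i>0}M_i\log y_i-\sum_{S\in\mathcal A}\eta_S\tilde\Delta_S,\qquad y_i=\sum_{S\in\mathcal A}\eta_S\tilde p_i^S.$$
Play each $S\in\mathcal A$ for $\lceil\eta_S\rceil$ rounds and each other action for $\lceil L^2\rceil$ rounds. Let $T_i$ and $\hat\mu_i$ be the counts and averages from this stage alone.
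4. **Test.** Let $\mathcal C=\{x\in[0,1]^m:Z(x)\le L+\sqrt L\}$, where
$$Z(x)=\max_i2T_i(x_i-\hat\mu_i)^2+\max_S\frac2\rho\sum_i\tilde p_i^SN_i(x_i-\hat\mu_i^{\rm off}-V_i)_+^2 .$$
Let $\hat S$ maximize $r_S(\tilde\mu)$. If $\hat S$ is within $\epsilon$ of optimal under every $x\in\mathcal C$, play it until the end. Otherwise, run CUCB [16] from scratch with an exact oracle.

To interpret (3), measure the increase of each arm's mean in units of $d$. A suboptimal action can become optimal only if these increases $u$ average at least $1$ over its $K$ slots. The budget ensures that each arm's online and offline evidence, $[h_\lambda]_+u^2+\nu(u-w)_+^2$, lies above the line $1+\lambda(u-1)$. The average evidence is then at least $1$, which is the rejection level. All arms of an action must use the same line, and this couples their costs.

## 5 Theoretical Analysis

We first state the upper bound and then show where it is sharp. All proofs are in the appendix.

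### 5.1 Gap-Dependent Upper Bound

**Theorem 1.** On every instance of Section 3, and for every choice of slopes $\lambda_S\ge2$, Algorithm 1 satisfies

$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_i\ \max_{S:\ \Delta_S>0,\ p_i^S>0}g_{\lambda_S}(\Delta_S,n_i,\omega_i).
$$

In particular, the algorithm is consistent, and $\mathsf W(P)\le\inf_{\lambda\ge2}\sum_ig_\lambda(\Delta_i,n_i,\omega_i)$.

With $\lambda=2$, an arm costs

$$
\frac{B^2K}{2\Delta}\cdot\frac{[1-\nu(1-2w)]_+}{1+\nu w^2}\quad\text{if }w\le1,\qquad\qquad \frac{B^2K}{2\Delta}\quad\text{if }w\ge1 . \tag{4}
$$

This already improves every positive term of (1) asymptotically, even for $\rho=K$. In units of $B^2K\log T/(2\Delta)$, that term tends to $[384\sqrt2-16\sqrt{3\nu}(1-2w)_+]_+$. It exceeds $500$ whenever (4) is positive, while (4) is at most $1$ in the same units.

### 5.2 Matching Lower Bound

Define the per-arm expression

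$$
\mathsf A(P)=\sum_i\left[\frac{B^2K}{2\Delta_i}-\frac{n_i\Delta_i}{\rho}\Big(1-\frac{BK\omega_i}{\Delta_i}\Big)_+^2\right]_+ .
$$

**Theorem 2.**

(a) If all $\omega_i=0$, or if $P$ is uniform, then $\mathsf W(P)\le\mathsf A(P)$.

(b) Suppose that $\rho$ divides $K$, each triple in $P$ occurs a multiple of $K$ times, and all $\Delta_i<BK/2$. Then

$$
\mathsf W(P)\ge\mathsf A(P)-\frac2K\sum_i\Delta_i .
$$

The correction in (b) is a fraction $4(\Delta_i/BK)^2$ of each arm's online cost. Thus, when both parts apply, every constant in $\mathsf A$ is exact in the small-gap limit.

An unbiased sample saves $\Delta_i/\rho$ until its arm's cost reaches zero. A square-root saving can therefore only recover slack in the leading constant. The $K^2$ sample requirement of (1) has the right order when offline dependence is unrestricted, but is too large by a factor of order $K$ for independent samples.

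Taking all $n_i=0$ gives a result for ordinary CMAB-T. In this limit, no overlap between actions, triggering rule or nonlinear reward is harder than the disjoint paths of [10].

### 5.3 Interaction Between Arms

One might expect $\mathsf A(P)$ to be an upper bound for every profile. It is not. Consider a common gap $\Delta\le BK/4$ and two kinds of arms:

- $m_0$ *uncovered* arms have no offline data.
- $m_1$ *covered* arms have rate $n$ and discrepancy $wd$, where $0\le w<1$.

Call this profile $P_n$. For large $n$, covered arms contribute nothing to $\mathsf A(P_n)$. Put

$$
\Lambda(w)=\begin{cases}1,&w\le1/2,\\[2pt] \dfrac1{4w(1-w)},&1/2<w<1.\end{cases}
$$

**Theorem 3.** The following hold for every $\rho$.

(a) $\displaystyle\limsup_{n\to\infty}\mathsf W(P_n)\le\Lambda(w)\,\frac{m_0B^2K}{2\Delta}$.

(b) Let $w=K/(K+\kappa)$ for an integer $1\le\kappa<K$. Suppose that $\kappa$ divides $m_0$ and $m_1\ge m_0(K-\kappa)/\kappa$. Then, for every $n$,

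$$
\mathsf W(P_n)\ge(1-16d^2)\,\Lambda(w)\,\frac{m_0B^2K}{2\Delta}.
$$

Every rational $w\in(1/2,1)$ occurs in (b) for suitable $K$. Hence $1/2$ is the largest constant, valid for all $K$, up to which abundant biased data adds no cost to the uncovered arms.

The reason is that a covered arm can rise by $wd$ without changing its offline distribution. Such rises can close most of an action's gap, leaving a few uncovered arms to close the rest. The action still needs many plays, but each play now explores only a few uncovered arms.

**Corollary 1.** Fix $B,K,\rho$. Suppose a function $f\ge0$ satisfies $\mathsf W(P)\le\sum_if(\Delta_i,n_i,\omega_i)$ for all profiles. If this sum is at most $C\,\mathsf W(P)$ on all uniform profiles with $K$ dividing $m$, then $C\ge K$.

No refinement of the individual summands in (1) can therefore make it tight up to a universal constant.

### 5.4 General Profiles

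Let $\Gamma$ be the set of gaps in $P$. Assigning one slope to each gap gives the convex program

$$
\Phi(P)=\inf_{\lambda\in[2,\infty)^\Gamma}\ \sum_i\ \max_{\Delta\in\Gamma:\ \Delta\ge\Delta_i}g_{\lambda_\Delta}(\Delta,n_i,\omega_i).
$$

**Theorem 4.** Every profile satisfies $\mathsf W(P)\le\Phi(P)$.

Conversely, let $\rho=1$. Fix $B$ and finitely many types $(\Delta_j,a_j,b_j)$ with $a_j,b_j\ge0$ and positive proportions $\pi_j$. Let $P$ contain $\pi_jm$ arms with triple $(\Delta_j,Ka_j,b_j/K)$. As $K\to\infty$ and $m/K\to\infty$,

$$
\mathsf W(P)\ge\big(\tfrac14-o(1)\big)\Phi(P).
$$

This scaling keeps $\nu$ and $w$ fixed. Sharing slopes between arms thus reduces the factor $K$ of Corollary 1 to $4$ in this regime.

## 6 Conclusion

We found the sharp worst-case value of offline data for unbiased and for uniform profiles. We also showed that biased covered arms can raise the cost of uncovered arms, starting at the threshold that appears in [17].

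The results are asymptotic in $T$. Algorithm 1 enumerates actions, and its $o(\log T)$ term depends on the instance, so it does not replace the finite-time, oracle-efficient guarantee of [17]. The lower bounds apply regardless of computation. It remains open to attain our constants with an approximation oracle, to remove the factor $4$ in Theorem 4, and to extend its lower bound to $\rho=K$.

# Appendix

## A Technical Lemmas

**Lemma 1.** Let $\lambda>1$ and $c=1-1/\lambda$.

(a) We have

$$
h_\lambda(\nu,w)=\frac{\lambda^2}{4(\lambda-1)}-\frac{\nu\,(1-w/(2c))_+^2}{1+\nu w^2/(\lambda-1)}.
$$

The supremum in (3) has a unique maximizer $u$, and $u\le2c$. If $h_\lambda\ge0$, then $u\ge c$. Moreover, $h_\lambda$ is convex and differentiable in $\lambda$, with derivative $(u-1)/u^2$.

(b) The function $g_\lambda$ is continuous and is nonincreasing in $\Delta$. At $n=0$ it does not depend on $\omega$.

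(c) For every $\delta\ge0$,

$$
\frac{2g_\lambda(\Delta,n,\omega)}{\Delta}\delta^2+\frac{2n}\rho(\delta-\omega)_+^2\ \ge\ \frac{\lambda B\delta}{\Delta}-\frac{\lambda-1}K .
$$

*Proof.* (a) Put $z=1/u$ and $z_0=1/(2c)$. The ratio in (3) equals

$$
\frac{\lambda^2}{4(\lambda-1)}-(\lambda-1)(z-z_0)^2-\nu(1-wz)_+^2 .
$$

This strictly concave function is maximized at

$$
z=z_0+\frac{\nu w(1-wz_0)_+}{\lambda-1+\nu w^2}\ge z_0,
$$

which gives the formula and $u\le2c$. The numerator in (3) is at most $\lambda(u-c)$, so $h_\lambda\ge0$ forces $u\ge c$.

As a supremum of affine functions of $\lambda$, $h_\lambda$ is convex. The formula shows that it is differentiable. Its derivative is the slope of the maximizing affine function.

(b) Continuity and the case $n=0$ follow from (a). For monotonicity, note that

$$
\nu(u-w)_+^2=\frac{2n}{\rho B^2K}(\Delta u-BK\omega)_+^2
$$

is nondecreasing in $\Delta$.

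(c) Put $u=\delta/d$ and multiply by $K$. The claim becomes $[h_\lambda]_+u^2+\nu(u-w)_+^2\ge1+\lambda(u-1)$. This follows from (3) for $u>0$ and is immediate for $u=0$. ∎

The next lemma is the optimality condition of the Eisenberg–Gale program [7], which can also be viewed as a weighted diagonal form of the Kiefer–Wolfowitz theorem [9].

**Lemma 2.** The maximizer $\eta$ in Algorithm 1 exists and satisfies $\sum_S\eta_S\tilde\Delta_S=\sum_iM_i$. For every $S\in\mathcal A$ and $\delta\in\mathbb R^m$,

$$
\max_iy_i\delta_i^2\ge\frac1{\tilde\Delta_S}\sum_i\tilde p_i^SM_i\delta_i^2 .
$$

*Proof.* Every arm with $M_i>0$ has $\tilde p_i^S>0$ for some $S\in\mathcal A$, so the objective is finite somewhere. It is upper semicontinuous and tends to $-\infty$ as $\|\eta\|\to\infty$. Hence a maximizer exists, and it has $y_i>0$ whenever $M_i>0$.

First-order optimality gives

$$
\sum_{i:M_i>0}\frac{\tilde p_i^SM_i}{y_i}\le\tilde\Delta_S,
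$$

with equality when $\eta_S>0$. Multiplying by $\eta_S$ and summing proves the first claim. For the second, write each nonzero term as $(\tilde p_i^SM_i/y_i)\,y_i\delta_i^2$. ∎

## B Proof of Theorem 1

Fix the instance and take $T$ large. Constants in $O(\cdot)$ may depend on the instance.

Since $g_2\le B^2K/(2\Delta)$, the chosen budgets always satisfy $\sum_iM_i=O(L/\epsilon)$. Lemma 2 then gives $\sum_S\eta_S=O(L/\epsilon^2)$. Stages 1–3 therefore last at most a deterministic number $H=O(L^2)$ of rounds.

### Step 1. The confidence set contains $\mu$

Let $\mathcal F$ be generated by the pilot and the offline data. Given $\mathcal F$, the sampling schedule is fixed. By Hoeffding's lemma and $\mathbb E[X_i\mid i\in\tau]=\mu_i$, the process

$$
\exp\sum_{t'\le t}\mathbf 1\{i\in\tau_{t'}\}\Big(\theta(X_i^{(t')}-\mu_i)-\theta^2/8\Big),
$$

taken over that stage, is a supermartingale for each real $\theta$. Optimizing $\theta$ for each sign gives, for $k\ge1$ and $z>0$,

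$$
\Pr\big(T_i=k,\ 2k(\hat\mu_i-\mu_i)^2\ge z\mid\mathcal F\big)\le2e^{-z}.
$$

Thus $Z_{\rm on}=\max_i2T_i(\hat\mu_i-\mu_i)^2$ satisfies

$$
\Pr(Z_{\rm on}\ge z\mid\mathcal F)\le2mHe^{-z}. \tag{5}
$$

With $s=1-1/L$, integrating this tail yields $\mathbb E[e^{sZ_{\rm on}}\mid\mathcal F]\le2mHL$.

Next let $U_i=2N_i(\mu_i^{\rm off}-\hat\mu_i^{\rm off})_+^2$. Hoeffding's inequality gives $\Pr(U_i\ge z)\le e^{-z}$, so $\mathbb Ee^{sU_i}\le L$. Since $\mu_i-V_i\le\mu_i^{\rm off}$,

$$
Z(\mu)\le Z_{\rm on}+Z_{\rm off},\qquad Z_{\rm off}=\max_S\sum_i\frac{\tilde p_i^S}{\rho}U_i .
$$

Condition on the pilot, which is independent of the offline data, and fix $S$. Within a block, the weights $\tilde p_i^S/\rho$ sum to at most $1$. By Jensen's inequality, that block's weighted sum has exponential moment at most $L$ at parameter $s$.

There are at most $m$ blocks, and they are independent. Summing over $S$ gives $\mathbb Ee^{sZ_{\rm off}}\le|\mathcal S|L^m$. As $Z_{\rm off}$ is $\mathcal F$-measurable, Markov's inequality yields

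$$
\Pr(\mu\notin\mathcal C)\le2mH|\mathcal S|L^{m+1}e^{-s(L+\sqrt L)}=o(1/T). \tag{6}
$$

### Step 2. Two typical events

Let $\mathcal E_1$ be the event that $|\tilde p_i^S-p_i^S|\le L^{-1/4}$ for all $i,S$, and $|\tilde\mu_i-\mu_i|\le L^{-1/4}$ for every arm that some action can trigger.

When the frequency bounds hold, each such arm has $\Omega(L^{3/4})$ pilot observations. Hoeffding's inequality and the argument for (5) therefore give

$$
\Pr(\mathcal E_1^c)\le O(H)\,e^{-\Omega(L^{1/4})}=o(L^{-2}).
$$

On $\mathcal E_1$, Condition 2 gives $\tilde\Delta_S=\Delta_S+O(L^{-1/4})$. Consequently, on this event:

- $\mathcal A$ is exactly the set of suboptimal actions, and $\hat S$ is optimal.
- $\tilde p_i^S>0$ exactly when $p_i^S>0$.
- All $M_i$, $\eta_S$ and $y_i$ are $O(L)$.

For suitable constants $C_0,c_0>0$, let $\mathcal E_2$ be the event that:

- $Z_{\rm on}\le\sqrt L$;
- $T_i\ge y_i-C_0L^{3/4}$ for every arm;
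- $T_i\ge c_0L^2$ for every arm that an optimal action can trigger.

On $\mathcal E_1$, the $O(L)$ rounds spent in $\mathcal A$ give arm $i$ at least $y_i-O(L^{3/4})$ observations in conditional expectation. Chebyshev's inequality for the counts, together with (5), shows that $\Pr(\mathcal E_1\cap\mathcal E_2)\to1$.

### Step 3. The test passes on these events

Assume $\mathcal E_1\cap\mathcal E_2$ and take $x\in\mathcal C$. Write $r^*=\max_Sr_S(\mu)$.

If $S$ is optimal, each arm it can trigger has $|x_i-\mu_i|=O(L^{-1/2})$. Condition 2 gives

$$
r_S(x)=r^*+O(L^{-1/2}). \tag{7}
$$

Now let $S$ be suboptimal. Put $\delta_i=(x_i-\tilde\mu_i)_+$ and $t_i=\min(T_i,y_i)$. Arms that cannot be triggered have $y_i=0$. For all other arms,

$$
t_i|\hat\mu_i-\tilde\mu_i|\le\sqrt{y_iZ_{\rm on}}+y_iL^{-1/4}=O(L^{3/4}).
$$

All means lie in $[0,1]$, so for every arm

$$
y_i\delta_i^2\le t_i(x_i-\tilde\mu_i)^2+O(L^{3/4})\le T_i(x_i-\hat\mu_i)^2+O(L^{3/4}).
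$$

The definition of $\tilde\omega_i$ also gives $(x_i-\hat\mu_i^{\rm off}-V_i)_+\ge(\delta_i-\tilde\omega_i)_+$.

Let $Q=B\sum_i\tilde p_i^S\delta_i/\tilde\Delta_S$. Applying Lemma 2, then Lemma 1(c) and $\sum_i\tilde p_i^S\le K$, we obtain

$$
\begin{aligned}
L+\sqrt L\ \ge\ Z(x)
&\ge\sum_i\tilde p_i^S\left[\frac{2M_i\delta_i^2}{\tilde\Delta_S}+\frac{2N_i}{\rho}(\delta_i-\tilde\omega_i)_+^2\right]-O(L^{3/4})\\
&\ge L\big[1+\lambda_S(Q-1)\big]-O(L^{3/4}).
\end{aligned}
$$

Since $\lambda_S\ge2$, it follows that $Q\le1+O(L^{-1/4})$. By (2) and $\mathcal E_1$,

$$
r_S(x)\le r_S(\mu)+\tilde\Delta_SQ+O(L^{-1/4})\le r^*+O(L^{-1/4}).
$$

These estimates and (7) are uniform over $x\in\mathcal C$. Because $L^{-1/4}=o(\epsilon)$, the test passes.

### Step 4. Total regret

The pilot costs $O(L^{3/4})$, and the sampling stage outside $\mathcal E_1$ costs $o(1)$ in expectation.

Once $\epsilon$ is below the smallest positive gap, committing to a suboptimal action requires $\mu\notin\mathcal C$. By (6), this costs $o(1)$.

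Under Conditions 1–2, CUCB has regret at most $\sum_i576B^2K\log T/\Delta^i_{\min}+O(1)$ [16, Theorem 1]. It runs on fresh samples and is invoked with probability $o(1)$, so it costs $o(L)$.

On $\mathcal E_1$, Lemma 2 bounds the sampling cost by $(1+o(1))\sum_iM_i+O(1)$. For any fixed slopes $\lambda_S\ge2$, the choice of budgets gives

$$
\frac1L\sum_iM_i\le\frac1L+\sum_i\max_{S:\ \Delta_S>0,\ p_i^S>0}g_{\lambda_S}(\tilde\Delta_S,N_i/L,\tilde\omega_i).
$$

The right side is bounded on $\mathcal E_1$. For an arm that can be triggered, $\tilde\omega_i\to\omega_i$ in probability if $n_i>0$, and $\tilde\omega_i$ is irrelevant if $n_i=0$. Continuity and bounded convergence prove the first claim. The second follows by taking equal slopes and using monotonicity in $\Delta$. ∎

## C The Lower-Bound Construction

For $0\le x<1/2$, write

$$
\mathrm{kl}(x)=\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2).
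$$

Its power series shows that $\mathrm{kl}(x)/x^2$ is increasing and that

$$
2x^2\le\mathrm{kl}(x)\le\frac{2x^2}{1-4x^2}. \tag{8}
$$

**Lemma 3.** Choose disjoint groups $G$ of at most $K$ arms. Give each group a gap $\Delta_G\ge\max_{i\in G}\Delta_i$ and shifts $\delta_i\in(0,1/2)$ with $B\sum_{i\in G}\delta_i\ge\Delta_G$. Split each group into blocks $b$ of at most $\rho$ arms that share the values $(n_b,\omega_b,\delta_b)$. Put

$$
\delta_G=\max_{i\in G}\delta_i,\qquad J_G=\sum_{b\subseteq G}n_b\,\mathrm{kl}\big((\delta_b-\omega_b)_+\big).
$$

Then there is an instance fitting $P$ on which every consistent algorithm satisfies

$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\sum_G\frac{\Delta_G(1-J_G)_+}{\mathrm{kl}(\delta_G)} .
$$

*Proof.* We use the change-of-measure method of [14].

**Step 1. The instance.** A reference action triggers nothing and pays a constant $r_0$. For each group $G$, an action triggers exactly $G$ and pays

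$$
r_0-\Delta_G+B\sum_{i\in G}(X_i-\tfrac12).
$$

Take $r_0$ large enough that rewards are nonnegative. Conditions 1–2 hold. Set $V_i=\omega_i$.

In each round, draw independent fair bits $\xi_G$ and let

$$
X_i=\tfrac12+\frac{\delta_i}{\delta_G}\big(\xi_G-\tfrac12\big)\in[0,1],\qquad i\in G.
$$

Offline, the arms of a block share one list of $N_b$ fair bits, and different blocks are independent. Unused arms are constantly $1/2$. All online and offline means equal $1/2$, so the instance fits $P$.

**Step 2. The alternatives.** Fix $G$ and $t>1$ with $t\delta_G<1/2$. Change the mean of $\xi_G$ to $1/2+t\delta_G$. Change the offline mean of each block in $G$ to $1/2+(t\delta_b-\omega_b)_+$.

The online mean of $i\in G$ is now $1/2+t\delta_i$, which is within $V_i$ of its offline mean. The alternative is therefore allowed, and $G$ is its unique optimal action.

**Step 3. The information bound.** Let $T_G$ count the plays of $G$. Let $\mathbb P,\mathbb P'$ be the laws of all observations in the two environments. The chain rule gives

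$$
\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E[T_G]\,\mathrm{kl}(t\delta_G)+\sum_{b\subseteq G}N_b\,\mathrm{kl}\big((t\delta_b-\omega_b)_+\big).
$$

By consistency, $\mathbb P(T_G>T/2)+\mathbb P'(T_G\le T/2)=o(T^{a-1})$ for every $a>0$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Hence the divergence is at least $(1-o(1))\log T$.

Letting $T\to\infty$ and then $t\downarrow1$ gives

$$
\liminf_{T\to\infty}\frac{\mathbb E[T_G]}{\log T}\ge\frac{(1-J_G)_+}{\mathrm{kl}(\delta_G)}.
$$

Multiply by $\Delta_G$ and sum over groups. ∎

## D Proofs of Theorems 2 and 3 and Corollary 1

### D.1 Proof of Theorem 2

(a) If all $\omega_i=0$, apply Theorem 1 with $\lambda=2$ and use (4). The same choice handles a uniform profile with $w\ge1$.

For a uniform profile with $w<1$, put

$$
\nu'=\min\{\nu,(1-w)^{-2}\},\qquad a=1-\nu'(1-w)^2=[1-\nu(1-w)^2]_+ .
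$$

The convex function $au^2+\nu'(u-w)_+^2$ has value $1$ at $u=1$. Its slope there is $\lambda=2+2\nu'w(1-w)\ge2$. It lies above its tangent, so $h_\lambda(\nu,w)\le a$. Theorem 1 with this slope gives $\mathsf W(P)\le\mathsf A(P)$.

(b) Form groups of $K$ arms with a common triple $(\Delta,n,\omega)$. Use gap $\Delta$, shifts $d$ and blocks of size $\rho$. Since $\mathrm{kl}(x)/x^2$ is increasing,

$$
J_G\le\frac K\rho\,n(1-w)_+^2\,\mathrm{kl}(d).
$$

By Lemma 3 and (8), each group contributes at least

$$
\left[\frac{B^2K^2}{2\Delta}-2\Delta-\frac{Kn\Delta}{\rho}(1-w)_+^2\right]_+ .
$$

Summing over groups proves the claim. ∎

### D.2 Proof of Theorem 3

(a) Take $\lambda>\max\{2,1/(1-w)\}$, so that $c=1-1/\lambda>w$. For every $u$,

$$
(u-w)_+^2\ge4(c-w)(u-c).
$$

Thus $h_\lambda(\nu,w)\le0$ once $\nu\ge\lambda/(4(c-w))$, and covered arms have zero budget. Uncovered arms have $h_\lambda=\lambda^2/(4(\lambda-1))$. Apply Theorem 1 and let $\lambda$ decrease to $\max\{2,1/(1-w)\}$. The limit of this last expression is $\Lambda(w)$.

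(b) Form $m_0/\kappa$ groups with gap $\Delta$ and singleton blocks. Each group contains $\kappa$ uncovered arms with shift $2wd$ and $K-\kappa$ covered arms with shift $wd$.

The shifts sum to $wd(K+\kappa)=\Delta/B$, and $J_G=0$ for every $n$. Lemma 3, (8) and $\kappa=K(1-w)/w$ give

$$
\mathsf W(P_n)\ge\frac{m_0\Delta}{\kappa}\cdot\frac{1-16w^2d^2}{8w^2d^2}
=\frac{1-16w^2d^2}{4w(1-w)}\cdot\frac{m_0B^2K}{2\Delta}. \qquad ∎
$$

### D.3 Proof of Corollary 1

Fix $w\in(0,1)$ and a small $\Delta$, and choose $n$ with $\nu(1-w)^2\ge1$. Theorem 2(a) and the assumed tightness on uniform profiles imply

$$
f(\Delta,n,wd)=0,\qquad f(\Delta,0,0)\le\frac{CB^2K}{2\Delta}.
$$

Apply Lemma 3 to one group with $K-1$ covered arms shifted by $wd$ and one uncovered arm shifted by $ud$, where $u=K-(K-1)w$. Again $J_G=0$, so $f(\Delta,0,0)\ge\Delta/\mathrm{kl}(ud)$.

Therefore $C\ge2Kd^2/\mathrm{kl}(ud)$. Letting $d\to0$ and then $w\to1$ gives $C\ge K$. ∎

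## E Proof of Theorem 4

### Step 1. The upper bound

For a suboptimal action $S$ that can trigger some arm, let $\Delta$ be the largest element of $\Gamma$ not exceeding $\Delta_S$. Every arm that $S$ can trigger has $\Delta_i\le\Delta$. Take $\lambda_S=\lambda_\Delta$ in Theorem 1 and apply Lemma 1(b).

### Step 2. Optimality conditions

For type $j$ and $\Delta\in\Gamma$ with $\Delta\ge\Delta_j$, put

$$
\nu_{j\Delta}=\frac{2a_j\Delta^2}{B^2},\qquad w_{j\Delta}=\frac{Bb_j}{\Delta},\qquad h_{j\Delta}=h_{\lambda_\Delta}(\nu_{j\Delta},w_{j\Delta}).
$$

Then $\Phi(P)=\frac12B^2Km\,\phi$, where $\phi$ is the infimum over $[2,\infty)^\Gamma$ of

$$
\Psi(\lambda)=\sum_j\pi_j\max\Big\{0,\ \max_{\Delta\ge\Delta_j}\frac{h_{j\Delta}}{\Delta}\Big\}.
$$

The number $\phi$ does not depend on $K$ or $m$. If $\phi=0$, there is nothing to prove.

The function $\Psi$ is convex on $(1,\infty)^\Gamma$. Taking $u=2$ in (3) shows that it diverges when any coordinate tends to infinity. By Lemma 1(a), it is nonincreasing in each coordinate on $(1,2]$, because the maximizers there are at most $1$. Thus $\phi$ is attained at a global minimizer on the open domain, where $0$ is a subgradient.

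At this point, let $u_{j\Delta}$ be the maximizers in (3). The subdifferential rule for finite maxima supplies weights $q_{j\Delta}\ge0$ supported on the terms attaining type $j$'s maximum. They satisfy $\sum_\Delta q_{j\Delta}\le1$, with equality if that maximum is positive, and

$$
\sum_j\pi_jq_{j\Delta}\frac{u_{j\Delta}-1}{u_{j\Delta}^2}=0\qquad\text{for every }\Delta\in\Gamma. \tag{9}
$$

Write $\psi_{j\Delta}=\nu_{j\Delta}(u_{j\Delta}-w_{j\Delta})_+^2$. Substituting (3) and using (9) gives

$$
\phi=\sum_\Delta\phi_\Delta,\qquad
\phi_\Delta=\frac1\Delta\sum_j\pi_jq_{j\Delta}h_{j\Delta}
=\frac1\Delta\sum_j\pi_jq_{j\Delta}\frac{1-\psi_{j\Delta}}{u_{j\Delta}^2}\ \ge0 . \tag{10}
$$

### Step 3. Building the groups

Let $c_\Delta=1-1/\lambda_\Delta$. If $q_{j\Delta}>0$, then $h_{j\Delta}\ge0$, so Lemma 1(a) gives $c_\Delta\le u_{j\Delta}\le2c_\Delta$. Define

$$
s_{j\Delta}=\frac{\pi_jq_{j\Delta}c_\Delta^2}{u_{j\Delta}^2},\qquad \sigma_\Delta=\sum_js_{j\Delta}.
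$$

Then $\sum_\Delta s_{j\Delta}\le\pi_j$, and (9) says that $\sum_js_{j\Delta}u_{j\Delta}=\sigma_\Delta$.

For each $\Delta$ with $\sigma_\Delta>0$, form $\lfloor\sigma_\Delta m/K\rfloor$ groups with gap $\Delta$. Put $\lfloor Ks_{j\Delta}/\sigma_\Delta\rfloor$ arms of type $j$ in each. Every group has at most $K$ arms, and at most $\pi_jm$ arms of type $j$ are used in total.

Give these arms the shift $t_\Delta u_{j\Delta}\Delta/(BK)$, where $t_\Delta=1+O(1/K)$ is chosen so that the shifts in a group sum to $\Delta/B$. With singleton blocks, (8) yields

$$
J_G=\frac1{\sigma_\Delta}\sum_js_{j\Delta}\psi_{j\Delta}+o(1),\qquad
\mathrm{kl}(\delta_G)\le(1+o(1))\frac{8c_\Delta^2\Delta^2}{B^2K^2}.
$$

By Lemma 3 and (10), the groups with gap $\Delta$ contribute at least

$$
\frac{B^2Km}{2}\left[\frac1{4c_\Delta^2\Delta}\sum_js_{j\Delta}(1-\psi_{j\Delta})-o(1)\right]
=\frac{B^2Km}{2}\left[\frac{\phi_\Delta}{4}-o(1)\right].
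$$

Summing over the finite set $\Gamma$ gives $\mathsf W(P)\ge(\frac14-o(1))\Phi(P)$. ∎
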